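\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\begin{document}
\title{A short proof of the $\frac 3 2$-approximation theorem for vertex cover
under the active edge hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Punnen and Ye gave a polynomial time algorithm that finds a vertex cover
within a factor $\frac 3 2$ of the optimum, provided that the graphs it
generates satisfy their ``active edge hypothesis''. The core of their proof
is a case analysis of the odd cycles created by one graph reduction. We
replace it by a single substitution in a closed walk, and obtain a short
proof of the same theorem for the same algorithm. The argument also proves
their bound $|S_1|\le\frac 3 2|S^*|+\xi$ for arbitrary graphs, where $S_1$ is
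the output of their enhanced algorithm, $S^*$ is a minimum vertex cover, and
$\xi$ is an error term computed during the run.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n$ vertices. A set of vertices that
meets every edge is a {\it vertex cover}, and the {\it vertex cover problem}
(VCP) asks for one of minimum size. We write $S^*$ for a minimum vertex cover
of $G$.

\vskip 5pt

Rounding the linear programming relaxation approximates VCP within a factor
of 2~\cite{nt}. Bar-Yehuda and Even~\cite{be} and Monien and
Speckenmeyer~\cite{ms} lowered the ratio to $2-\frac{\log\log n}{2\log n}$,
and Karakostas~\cite{kara} to $2-\Theta(1/\sqrt{\log n})$. Khot and
Regev~\cite{kr} showed that every constant ratio below 2 is hard under the
unique games conjecture, and a recent preprint~\cite{openai} gives
NP-hardness without that assumption. A polynomial time guarantee of
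$\frac 3 2$ can therefore be expected only under some condition on the input.

\vskip 5pt

Han, Punnen and Ye~\cite{hpy} found such a condition in terms of the
following extended linear program, in which $x(U)$ stands for
$\sum_{v\in U}x_v$:
\begin{equation}\label{elp}
(ELP)\hskip 15pt
\begin{array}{cll}
\min & x(V)\\
s.t. & x_i+x_j\ge 1, & (i,j)\in E,\\
     & x(C)\ge s+1, & C \mbox{ a cycle on } 2s+1 \mbox{ vertices},\\
     & x_v\ge 0, & v\in V.
\end{array}
\end{equation}
The incidence vector of any vertex cover is feasible, so the optimal value is
at most $|S^*|$. Their algorithm alternately solves ELP and shrinks the
graph. Their main theorem \cite[Theorem 1]{hpy} says that it is a polynomial
time $\frac 3 2$-approximation whenever the intermediate graphs satisfy the
active edge hypothesis, which we recall in Section~\ref{alg}. Han and
Punnen~\cite{hp} used a variant of the principal reduction to obtain a bound
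of a different kind. Our comparisons are with~\cite{hpy}; we have not been
able to consult the related journal article~\cite{hpy2}.

\vskip 5pt

The difficulty of the theorem lies in one step. The active edge reduction
deletes an edge $(i,j)$ with $x_i+x_j=1$ and joins the neighbors of $i$ to
those of $j$. One must show that $x$ satisfies the inequalities of all the
odd cycles so created. In \cite[Lemmas 2 and 3]{hpy} these cycles are sorted
into four types. Three types are compared with cycles of the old graph, by two
different constructions, and the fourth is referred to a dominance relation
between cycles.

\vskip 5pt

The cases arise only because the comparison is made with a {\it cycle} of the
old graph, which can visit $i$ and $j$ only once. We compare with a
{\it closed walk}. Every new edge can then be rerouted through $i$ and $j$,
and each rerouting adds exactly 1 to both sides of the inequality. No
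classification of cycles and no dominance relation is needed.

\vskip 5pt

The passage from odd cycles to closed walks (Lemma~\ref{walk}) is standard.
It underlies the separation of odd cycle inequalities~\cite{gs,gls} and their
extended formulation~\cite{yan}. Replacing an edge by a path of length three
is also a familiar operation on stable set inequalities~\cite{wolsey}. The
reductions, the algorithms and the charging of selected vertices to the ELP
value are from~\cite{hpy}. Our contribution is the proof of the key step,
Lemma~\ref{active}. We prove all the other steps as well, and assume only the
equivalence of separation and optimization~\cite{gls}.

\section{The Approximation Algorithm}\label{alg}

A vector $x$ is {\it feasible on} a graph $H$ if its restriction to the
vertex set $V(H)$ satisfies the constraints of ELP for $H$. A {\it closed
walk} is a cyclic sequence $W=(v_1,\ldots,v_\ell)$ of vertices, repetitions
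allowed, in which cyclically consecutive vertices are adjacent. Its length is
$|W|=\ell$ and its weight is $x(W)=x_{v_1}+\cdots+x_{v_\ell}$. An edge counts
as a closed walk of length 2.

\begin{lemma}\label{walk}
A vector $x\ge 0$ is feasible on $G$ if and only if
\begin{equation}\label{w}
x(W)\ge\lceil |W|/2\rceil\quad\mbox{for every closed walk $W$ of $G$.}
\end{equation}
\end{lemma}
\begin{proof}
The edge and odd cycle constraints are instances of (\ref{w}). Conversely,
let $x$ be feasible and use induction on $|W|$. If $W$ repeats a vertex, it
splits there into two shorter closed walks, and
$\lceil a/2\rceil+\lceil b/2\rceil\ge\lceil(a+b)/2\rceil$ gives (\ref{w}).
Otherwise $W$ is an odd cycle, or its vertices pair off into $|W|/2$ edges.
\end{proof}

\vskip 10pt

We now recall the four reductions. Let $x$ be feasible on $G$, with all
coordinates at most 1. Every optimal solution has this property: a coordinate
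$x_v>1$ could be lowered to 1, since the other $2s$ vertices of an odd cycle
through $v$ pair off into $s$ edges. Each reduction deletes a vertex set $U$
and produces a graph $G'$ on $V\setminus U$. It also specifies a set
$A\subseteq U$, to be added later to a vertex cover $R$ of $G'$.

\vskip 7pt

\noindent{\bf $\{0,1\}$-reduction:} Delete $U=I_0\cup I_1$, where
$I_0=\{v: x_v=0\}$ and $I_1=\{v: x_v=1\}$. Take $A=I_1$.

\vskip 7pt

\noindent{\bf 3-cycle reduction:} Delete the vertex set $U$ of a 3-cycle.
Take $A=U$.

\vskip 7pt

\noindent{\bf Over-active edge reduction:} Call an edge $(i,j)$
{\it over-active} if $x_i+x_j\ge\frac 4 3$. For such an edge, delete
$U=\{i,j\}$. Take $A=U$.

\vskip 7pt

\noindent{\bf Active edge reduction:} Call an edge $(i,j)$ {\it active} if
$x_i+x_j=1$. For an active edge that lies in no 3-cycle, let $D_i$ and $D_j$
be the (disjoint) sets of neighbors of $i$ and of $j$ outside $U=\{i,j\}$.
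Delete $U$ and add all missing edges between $D_i$ and $D_j$. Take $A=\{j\}$
if $D_i\subseteq R$, and $A=\{i\}$ otherwise.

\begin{lemma}\label{active}
After each of the four reductions, $x$ is feasible on $G'$.
\end{lemma}
\begin{proof}
In the first three, $G'$ is a subgraph of $G$. For the active edge reduction,
let $W'$ be a closed walk of $G'$. Whenever $W'$ uses an added edge $(s,t)$,
with $s\in D_i$ and $t\in D_j$, follow the path $s,i,j,t$ instead, in the
direction of travel. After $m$ such substitutions, say, we have a closed walk
$W$ of $G$. Each substitution adds $x_i+x_j=1$ to the weight and 2 to the
length, so Lemma~\ref{walk} gives
\[
x(W')=x(W)-m\ \ge\ \left\lceil\frac{|W'|+2m}{2}\right\rceil-m
=\left\lceil\frac{|W'|}{2}\right\rceil .
\]
Thus (\ref{w}) holds in $G'$.
\end{proof}

\begin{lemma}\label{cover}
In each of the four reductions, if $R$ is a vertex cover of $G'$, then
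$R\cup A$ is a vertex cover of $G$, and $|A|\le\frac 3 2\,x(U)$.
\end{lemma}
\begin{proof}
Only edges meeting $U$ need to be checked, and they are covered if $A=U$. In
the $\{0,1\}$-reduction, every neighbor of a vertex of $I_0$ lies in $I_1$.
In the active edge reduction, $R$ covers all edges between $D_i$ and $D_j$,
so it contains $D_i$ or $D_j$. The end of $(i,j)$ left out of $A$ therefore
has all its neighbors in $R\cup A$. Finally, the definitions and the 3-cycle
constraint give
\[
\begin{array}{c|cccc}
 & \{0,1\} & \mbox{3-cycle} & \mbox{over-active} & \mbox{active}\\ \hline
|A|  & |I_1| & 3 & 2 & 1\\
x(U) & |I_1| & \ge 2 & \ge 4/3 & 1
\end{array}
\]
and $|A|\le\frac 3 2\,x(U)$ in every column.
\end{proof}

\vskip 10pt

The algorithm needs an optimal basic feasible solution (BFS) of ELP. We use
the following theorem \cite[Sections 6.4 and 6.5]{gls}. Suppose that a
nonempty polyhedron in $\mathbb{R}^n_{\ge 0}$ is defined by rational
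inequalities, each of size polynomial in $n$, and has a polynomial time
separation algorithm. Then a vertex minimizing a given rational linear
function, if that function is bounded below, can be found in polynomial time.
To separate for ELP, check $x\ge 0$, compute a lightest closed walk of each
length $\ell\le n$ by dynamic programming, and test (\ref{w}) on these walks.

\vskip 10pt

\noindent\textbf{Active Edge Hypothesis:} \textit{A graph $G$, with an
optimal BFS $x$ of its ELP, satisfies the hypothesis if it has a 3-cycle, an
active edge, an over-active edge, or a vertex $v$ with $x_v=1$.}

\begin{itemize}
\item[~] {\large\bf The ELP-Algorithm \cite{hpy}}
\item[Step 1:] Set $G_1=G$ and $k=1$.
\item[Step 2:] Compute an optimal BFS $x^k$ of ELP on $G_k$, with value $f^k$.
\item[Step 3:] Reduce, using $x^k$.
\begin{enumerate}
\item Apply the $\{0,1\}$-reduction to $G_k$. If no vertex remains, set $L=k$
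and go to Step 4.
\item To the remaining graph apply one reduction, the first available in the
order 3-cycle, active edge, over-active edge. If none is available, leave the
graph unchanged. Call the result $G_{k+1}$, increase $k$ by 1 and go to
Step 2.
\end{enumerate}
\item[Step 4:] Start with $R=\emptyset$ and go through the reductions in
reverse order, each time replacing $R$ by $R\cup A$. Output the final set as
$S_1$.
\end{itemize}

An active edge is chosen only when the graph has no 3-cycle, so its reduction
is defined. All choices left open above may be made arbitrarily.

\begin{theorem}[Han, Punnen and Ye]\label{main}
Suppose that $G_k$ and $x^k$ satisfy the active edge hypothesis in every
iteration that reaches Step 3(2), that is, for $k=1,\ldots,L-1$. Then the
ELP-Algorithm runs in polynomial time and outputs a vertex cover $S_1$ of $G$
with $|S_1|\le\frac 3 2 f^1\le\frac 3 2|S^*|$.
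\end{theorem}
\begin{proof}
Every iteration that reaches Step 3(2) deletes a vertex: if Step 3(1) deletes
none, the hypothesis makes another reduction available. Hence there are at
most $n+1$ iterations, each taking polynomial time.

Follow the total weight of the current vector on the current graph. It starts
at $f^1$ and ends at 0. A reduction lowers it by $x(U)$. Solving ELP again
cannot raise it, because the old vector is still feasible by
Lemma~\ref{active}. Summing over all reductions, each with the vector in use
at the time, we get
\begin{equation}\label{budget}
\sum x(U)\le f^1 .
\end{equation}
By Lemma~\ref{cover}, $S_1$ is a vertex cover of $G$ and
$|S_1|=\sum|A|\le\frac 3 2\sum x(U)\le\frac 3 2 f^1\le\frac 3 2|S^*|$.
\end{proof}

\section{Extensions}

For graphs on which the hypothesis fails, \cite{hpy} adds a fifth reduction.

\vskip 7pt

\noindent{\bf Random edge reduction:} For any edge $(i,j)$, delete
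$U=\{i,j\}$. Take $A=U$.

\vskip 7pt

Here too $x$ stays feasible and $R\cup A$ is a vertex cover, but now $|A|=2$
and $x(U)\ge 1$. The {\it enhanced ELP algorithm} differs from the
ELP-Algorithm in two places.
\begin{enumerate}
\item If Step 2 yields neither an active edge nor a coordinate equal to 1,
solve ELP once for each edge, with that edge constraint made an equality. If
one of these programs has value $f^k$, use its optimal BFS as $x^k$ throughout
Step 3.
\item The order in Step 3(2) becomes active edge, 3-cycle, over-active edge,
random edge.
\end{enumerate}
When the search in item 1 fails, the pseudocode of~\cite{hpy} skips the
$\{0,1\}$-reduction. In that situation the reduction deletes only isolated
vertices, and we retain it so that the algorithm stops on an edgeless graph.
As observed in~\cite{hpy}, an active edge chosen in Step 3(2) lies in no
3-cycle. Indeed, all remaining coordinates are below 1, so such a 3-cycle
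would weigh less than 2.

\vskip 5pt

Let $\gamma$, $\delta$ and $\sigma$ count the random edge, 3-cycle and
over-active edge reductions in a run. Let $\beta$ be the number of active
edge reductions plus the total size of the sets $I_1$ deleted. Put
\[
\alpha=\max\{0,\gamma-\beta\},\quad
\lambda=\gamma+\delta+\tfrac 2 3\sigma,\quad
\xi=\min\left\{\tfrac{\alpha}{2},\ \max\{0,\lambda-\tfrac{f^1}{2}\}\right\}.
\]
The next statement contains Lemma 8 and Theorem 3 of~\cite{hpy}.

\begin{theorem}[Han, Punnen and Ye]\label{ext}
On every graph $G$, the enhanced ELP algorithm runs in polynomial time and
outputs a vertex cover $S_1$ with $|S_1|\le|S^*|+\lambda$ and
$|S_1|\le\frac 3 2|S^*|+\xi$.
\end{theorem}
\begin{proof}
If Step 3(1) deletes nothing from a nonempty $G_k$, then $x^k\ne 0$. So $G_k$
has an edge and some reduction is available. There are thus at most $n+1$
iterations. Each solves $O(n^2)$ linear programs, and one extra equality does
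not affect polynomial time separation.

Replacing $x^k$ by another optimal solution leaves the total weight
unchanged. So, as before, $S_1$ is a vertex cover and (\ref{budget}) holds.
Counting the reductions by kind,
\[
|S_1|=\beta+3\delta+2\sigma+2\gamma,\qquad
f^1\ge\beta+2\delta+\tfrac 4 3\sigma+\gamma .
\]
Hence $|S_1|\le f^1+\lambda$ and
$|S_1|\le\frac 3 2 f^1+\frac 1 2(\gamma-\beta)$. It follows that
$|S_1|-\frac 3 2 f^1$ is at most $\lambda-\frac{f^1}{2}$ and at most
$\frac{\alpha}{2}$, and so at most $\xi$. Since $f^1\le|S^*|$, both bounds
follow.
\end{proof}

\section{Conclusion}

We have reproved the two guarantees of Han, Punnen and Ye: the ratio
$\frac 3 2$ under the active edge hypothesis, and the bound
$\frac 3 2|S^*|+\xi$ for the enhanced algorithm on all graphs. Both rest on
the fact that inserting the two ends of an active edge into a closed walk
leaves the slack in (\ref{w}) unchanged. The argument does not enlarge the
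class of graphs on which the hypothesis holds.

\vskip 5pt

Closed walks also avoid a delicate point in the original proof. Its dominance
property says that the inequality of an odd cycle implies that of any odd
cycle on a larger set containing its vertices. Containment alone is not
enough, even together with the edge constraints. Take the 7-cycle
$(1,2,\ldots,7)$ and add a 3-cycle on $\{1,3,5\}$. The vector
$(\frac 2 3,\frac 1 3,\frac 2 3,\frac 1 3,\frac 2 3,\frac 1 2,\frac 1 2)$
satisfies all edge constraints and the constraint of that 3-cycle, but its
total weight is $\frac{11}{3}<4$. The case analysis therefore needs a further
step, such as a reduction to chordless cycles. The proof of
Lemma~\ref{active} needs none.

\end{document}
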